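\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb,graphicx}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\tP{\widetilde{P}}
\def\bP{\overline{P}}
\def\hP{\widehat{P}}
\def\tX{\widetilde{X}}
\def\tZ{\widetilde{Z}}
\def\tO{\widetilde{O}}
\def\tT{\widetilde{\Theta}}
\def\TV{\mathrm{TV}}
\def\clip{\mathrm{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Near-Optimal Differentially Private Simulator Release\\ and Reward-Free Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A service that interacts with sensitive users may wish to publish a simulator of those users, on which anyone can later evaluate or optimize any objective. We determine, up to logarithmic factors, how many users this takes in a tabular MDP. Under $\epsilon$-joint differential privacy (JDP), $\tT(m/\alpha^2+m/(\alpha\epsilon))$ episodes of exploration are necessary and sufficient to release an MDP whose trajectory distribution is within total variation $\alpha$ of the truth under every history-dependent policy. Here $m=S^2AH$ for non-stationary transitions and $m=S^2A$ for stationary ones, with $S$ states, $A$ actions and horizon $H$. In the stationary case the horizon thus enters only through logarithms, although each user's entire trajectory is protected. We also show that private reward-free exploration has sample complexity $\tT(mH^2/\alpha^2+mH/(\alpha\epsilon))$. Our algorithm takes exponential time under pure JDP and polynomial time under approximate JDP. Under local differential privacy (LDP) it takes polynomial time and attains the optimal rate $\tT(S^4AH^2/(\alpha\epsilon)^2)$ for non-stationary simulators. The main tool is a private variance bonus that both directs exploration and limits the sensitivity of each user.
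\end{abstract}

\tableofcontents

\section{Introduction}
Reinforcement learning (RL) for medical care, tutoring or recommendation is seldom carried out once. Objectives are revised, constraints are added, and outside researchers want to test their own policies. It is therefore attractive to explore once and publish a model of the environment. This model is fitted to people's trajectories, so publishing it can expose them.

Differential privacy (DP) \cite{dmns} suits this use, because a privately released model can be queried without limit. In RL, one user is one episode, and two versions of DP are standard. \emph{Joint DP} \cite{kpru,vietri} trusts the agent and protects each user from everyone else. \emph{Local DP} \cite{djw,garcelon} protects users from the agent too.

Work on private exploration has concentrated on one fixed reward. For regret minimization, Qiao and Wang \cite{qw} showed that JDP costs only a lower order term. They post-process noisy counts into a valid transition kernel, compute a Bernstein-type bonus from it, and sum the bonuses by the law of total variance. Their algorithm therefore holds a private MDP as a by-product, but this MDP need not be accurate for other rewards, and each count carries noise of order $H/\epsilon$. Without privacy, exploration for all rewards at once is well understood \cite{jin,menard,zdj}. This leads to our question: \emph{how many users are needed to release a private MDP that is accurate for every policy and every objective?}

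\begin{table}[t]
\centering
\resizebox{\linewidth}{!}{
\begin{tabular}{|c|c|c|c|}
\hline
Task & Privacy & Non-stationary MDP & Stationary MDP\\ \hline
Reward-free planning \cite{menard,zdj} & none & $\tO(S^2AH^3/\alpha^2)$ & $\tO(S^2AH^2/\alpha^2)$\\ \hline
Reward-free planning (this paper) & $\epsilon$-JDP & $\tT\big(\frac{S^2AH^3}{\alpha^2}+\frac{S^2AH^2}{\alpha\epsilon}\big)$ & $\tT\big(\frac{S^2AH^2}{\alpha^2}+\frac{S^2AH}{\alpha\epsilon}\big)$\\
Simulator (this paper) & $\epsilon$-JDP & $\tT\big(\frac{S^2AH}{\alpha^2}+\frac{S^2AH}{\alpha\epsilon}\big)$ & $\tT\big(\frac{S^2A}{\alpha^2}+\frac{S^2A}{\alpha\epsilon}\big)$\\
Simulator (this paper) & $\epsilon$-LDP & $\tT\big(\frac{S^4AH^2}{\alpha^2\epsilon^2}\big)$ & $\Omega\big(\frac{S^4A}{\alpha^2\epsilon^2}\big)$, $\tO\big(\frac{S^4A\min\{A,H\}}{\alpha^2\epsilon^2}\big)$\\ \hline
\end{tabular}}
\caption{Number of episodes. For planning, $\alpha$ is the sub-optimality with rewards in $[0,1]$ at each step. For simulators, it is the total variation error of the trajectory distribution.}\label{tab}
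\end{table}

\noindent\textbf{Our contributions.} We answer the question with one algorithm, DP-Sim (Algorithm \ref{alg}), and matching lower bounds. Table \ref{tab} lists the rates.
\begin{itemize}
\item Under $\epsilon$-JDP, we determine the sample complexity of simulator release and of reward-free exploration in all of $S,A,H,\alpha,\epsilon$. For simulators, privacy costs only logarithmic factors once $\epsilon\ge\alpha$. We assume neither reachability nor mixing.
\item We compress a trajectory of any length into a message whose fluctuations have constant size, and we show how to sum such messages under pure DP with error $\tO(1/\epsilon)$ in every coordinate.
\item Under $\epsilon$-LDP, we determine the sample complexity of simulator release for non-stationary MDPs.
\end{itemize}

\subsection{Related work}
Private tabular RL with a fixed reward is studied in \cite{vietri,garcelon,cz,qw,richard}, and with offline data in \cite{qwoff}. We know of no earlier sample complexity bound for private reward-free exploration or for private simulator release with exploration.

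Reward-free exploration was introduced by Jin et al.\ \cite{jin}. M\'enard et al.\ \cite{menard} obtained the non-stationary rate using bonuses of order $1/n$. Zhang, Du and Ji \cite{zdj} obtained the stationary rate using truncated visit counts. Our bonus and our stopping rule are relatives of these two devices. Those papers treat additive rewards, whereas total variation covers every bounded function of the trajectory.

When $A=1$ there is nothing to explore, and our pure DP upper bound follows from private hypothesis selection \cite{bksw}. For product distributions, Kamath et al.\ \cite{klsu} obtained a rate of the same form efficiently by rescaling coordinates with earlier private estimates, an idea we also use. Gupta, Guzm\'an and Ullah \cite{ggu} privately estimate the transition matrix of an ergodic Markov chain. All three works are given samples from one fixed distribution. Here, the agent must discover which distributions to sample. Appendix \ref{app:rel} gives further credits.

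\subsection{A remark on technical novelty}
We take from \cite{qw} the idea of computing a variance bonus from a private, valid kernel and private statistics that never underestimate. There, the law of total variance reduces the sampling error. We apply it to the \emph{sensitivity} as well.

A user's raw counts have $\ell_1$ norm $H$. We center them at the private kernel, scale each by its current relative uncertainty, and stop recording when the bonuses along the trajectory add up to one. The result is a martingale plus a bounded drift, and the bonus bounds its conditional variance. Its total variance is therefore constant. The episodes that we truncate have already supplied a full unit of progress, so truncation does not slow exploration.

Two more steps are needed. A single scale of uncertainty would lead our analysis to a privacy term $m/(\alpha^2\epsilon)$, so we work with logarithmically many scales. Also, a variance bound gives no useful $\ell_1$ sensitivity, so for pure DP we replace Laplace noise by a sequence of increasingly sparse corrections.

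\section{Notations and Problem Setup}
We write $[n]=\{1,\dots,n\}$ and take $\alpha,\beta\in(0,1/2]$ and $\epsilon\in(0,1)$. With $m$ as defined below, let
\[
\iota=C_0\log\frac{mH}{\alpha\beta\epsilon}
\]
for a sufficiently large absolute constant $C_0$. For approximate DP, we put a further factor $1/\delta$ inside the logarithm. Constants in $O(\cdot)$ do not depend on $C_0$, so we may assume that $\iota$ exceeds any of them. The symbols $\tO$ and $\tT$ hide powers of $\iota$.

\subsection{Markov decision processes and simulators}
An episodic MDP has $S$ states, $A$ actions, horizon $H$ and a fixed initial state $s_1$. (A random initial state can be modeled by one extra step.) Taking action $a$ in state $s$ at step $h$ uses a \emph{row} $c$ of the unknown kernel $P$. This row is $(h,s,a)$ in the non-stationary case and $(s,a)$ in the stationary case. A \emph{cell} is a pair $j=(c,s')$, for which we write $j\in c$ and $P_j=P(s'|c)$. Along a trajectory, $c_h$ and $j_h$ are the row and cell used at step $h$.

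Let $m$ be the number of cells, and let $m_0$ bound the number of cells in rows that one deterministic Markov policy can use:
\[
(m,m_0)=(S^2AH,\,S^2H)\ \text{(non-stationary)},\qquad (m,m_0)=(S^2A,\,S^2\min\{A,H\})\ \text{(stationary)}.
\]
Policies may be randomized and history-dependent. We write $Q^\pi$ for the law of $(s_1,a_1,\dots,s_{H+1})$ under kernel $Q$ and policy $\pi$.

\begin{definition}[Simulator and planner]
A kernel $\tP$ is an \emph{$\alpha$-simulator} if $\TV(\tP^\pi,P^\pi)\le\alpha$ for every policy $\pi$. An \emph{$\alpha$-planner} is a map that assigns to every reward function $r_h(s,a)\in[0,1]$ a policy whose expected total reward under $P$ is within $\alpha$ of optimal.
\end{definition}

Producing a planner is the reward-free problem of \cite{jin}. An $\frac{\alpha}{2H}$-simulator predicts every value within $\alpha/2$, so optimal planning in it is an $\alpha$-planner.

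\subsection{Differential privacy under episodic RL}
As in \cite{vietri}, a user is a table of responses to all action sequences. The agent meets at most $K$ users, one per episode, and then releases an output.

\begin{definition}[JDP]
The agent is $(\epsilon,\delta)$-JDP if the following holds for every $k$. Let $V$ consist of the output and the actions given to all users other than $k$. If $V'$ is the same object after user $k$ is replaced, then $\P(V\in F)\le e^\epsilon\P(V'\in F)+\delta$ for all events $F$. We write $\epsilon$-JDP when $\delta=0$.
\end{definition}

\begin{definition}[LDP]
Before each episode, the agent chooses a policy and a channel $R$ based on earlier reports. The user runs the policy, obtains a trajectory $\xi$, and reports a sample from $R(\cdot|\xi)$. The protocol is $\epsilon$-LDP if every channel satisfies $R(F|\xi)\le e^\epsilon R(F|\xi')$ for all $F,\xi,\xi'$.
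\end{definition}

This is the sequentially interactive model of \cite{djw}, in which the channel may change between users.

\section{Algorithm}
DP-Sim keeps a center $q_j\in[0,1]$ and a radius $\rho_j>0$ for each cell. A kernel $Q$ is \emph{plausible} if $|\sqrt{Q_j}-q_j|\le\rho_j$ for all $j$. This confines each $Q_j$ to an interval. Hence plausible kernels form a convex set, and one of them, $\tP$, can be found by linear programming. Define the upper envelope and the relative width
\[
\bP_j=(q_j+\rho_j)^2,\qquad \omega_j=\frac{\rho_j}{q_j+\rho_j}.
\]
Let $\gamma=\alpha/\iota^2$ and $u_0=1/(10\iota)$. The set of \emph{scales} is $\mathcal U=\{u_0,u_0/2,u_0/4,\dots\}\cap[\gamma,1]$. At scale $u$, define the weight $\kappa_j$, the credit $g_j$ and the bonus $b(c)$ by
\begin{equation}\label{eq:bonus}
\kappa_j=\min\Big\{1,\frac{\omega_j^2}{u^2}\Big\},\qquad
g_j=\frac{\bP_j\kappa_j}{\max\{1,\sum_{i\in c}\bP_i\kappa_i\}}\ \ (j\in c),\qquad
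b(c)=\sum_{j\in c}g_j=\min\Big\{1,\sum_{j\in c}\bP_j\kappa_j\Big\}.
\end{equation}
The exploration objective is
\[
W_u^\pi(Q)=\E_{Q^\pi}\Big[1-\prod_{h=1}^H(1-b(c_h))\Big].
\]
For $Q=\tP$, a deterministic Markov policy maximizes it over all policies. This policy is given by the recursion $V_{H+1}=0$ and $V_h(s)=\max_a\{b(c)+(1-b(c))\sum_{s'}\tP(s'|c)V_{h+1}(s')\}$, where $c$ is the row of $(h,s,a)$.

Given a trajectory, let $\tau$ be the first $h$ with $\sum_{t\le h}b(c_t)\ge1$, or $H$ if there is none. Let $n_c$ and $n_j$ count the uses of row $c$ and cell $j$ in steps $1,\dots,\tau$. The user's \emph{message} is the pair $x,z\in\mathbb R^m$ with
\begin{equation}\label{eq:msg}
x_j=g_jn_c,\qquad z_j=\sqrt{\kappa_j}\,(n_j-n_c\tP_j)\qquad(j\in c).
\end{equation}
Every message satisfies $\|x\|_1=\sum_{h\le\tau}b(c_h)\le2$ and $\|z\|_\infty\le H$. Following \cite{cz,qw}, we leave the addition of noise to a separate Privatizer. It takes a batch of messages with sums $X,Z$ and returns estimates $\tX,\tZ$.

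\begin{assumption}[Private sums]\label{ass}
There are known $E_0,E_1\in[0,\iota^5/\epsilon]$ with the following property. Suppose a batch consists of $n\le e^{\iota/10}$ i.i.d.\ messages such that
\begin{equation}\label{eq:tail}
\E\exp(|\ip wz|/2)\le200\quad\text{for every }w\in[-1,1]^m.
\end{equation}
Then, with probability at least $1-e^{-\iota/2}$, both $\|\tX-X\|_\infty$ and $\|\tZ-Z\|_\infty$ are at most $E(n):=E_0+E_1\sqrt n$.
\end{assumption}

Condition \eqref{eq:tail} is used only for accuracy. Our Privatizers are private on all inputs. Finally, set
\[
G_u(n)=\frac{\iota^2}{u^2}+\frac{\iota E(n)}u,\qquad
\Lambda=\frac{2\iota^4}{\gamma^2}+\frac{2\iota^3E_0}{\gamma}+\frac{m_0\iota^6E_1^2}{\gamma^2},\qquad K=4\iota m\Lambda .
\]
For large $C_0$ we have $K\le e^{\iota/10}$.

\begin{algorithm}[tbh]
\caption{DP-Sim}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: Accuracy $\alpha$, failure probability $\beta$, privacy budget and a Privatizer.
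\STATE \textbf{Initialize}: $q_j=0$ and $\rho_j=1$ for all cells $j$.
\FOR{epoch $=1,2,\dots$}
\STATE Find a plausible kernel $\tP$.
\STATE If $\max_\pi W_u^\pi(\tP)\le\gamma/u$ for every $u\in\mathcal U$, \textbf{return} $\tP$.\label{line:stop}
\STATE Otherwise choose a scale $u$ where this fails, and a deterministic Markov maximizer $\pi$.
\FOR{$n=1,2,4,\dots$}
\STATE Run $\pi$ on $n$ new users and obtain $\tX,\tZ$ from their messages through the Privatizer.
\STATE Set $J=\{j:\tX_j\ge G_u(n)\}$. If $n\le\iota^2|J|\,G_u(n)\,u/\gamma$, leave the inner loop.\label{line:accept}
\ENDFOR
\STATE For $j\in J$, let $p_j$ be the projection of $\tP_j+g_j\tZ_j/(\sqrt{\kappa_j}\tX_j)$ onto $[0,1]$. Set $q_j\leftarrow\sqrt{p_j}$ and $\rho_j\leftarrow\rho_j/2$.\label{line:update}
\ENDFOR
\STATE \textbf{Abort rule}: Return an arbitrary fixed kernel if no plausible kernel exists, or if the next batch would bring the number of episodes above $K$.
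\end{algorithmic}
\end{algorithm}

\noindent\textbf{Algorithmic design.} Each user hands out at most two units of credit among the cells. A cell that collects $G_u(n)$ units in one batch has enough data to halve its radius. The inner loop looks for a batch size at which enough cells do so to pay for the batch.\section{Main results}
We begin with a bound that holds for any Privatizer. Section \ref{sec:sketch} outlines its proof, and Appendices \ref{app:prop} and \ref{app:main} give the details.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, DP-Sim uses at most
\[
K=\tO\Big(\frac m{\alpha^2}+\frac{mE_0}\alpha+\frac{mm_0E_1^2}{\alpha^2}\Big)
\]
episodes and returns an $\alpha$-simulator with probability at least $1-\beta$. Apart from calls to the Privatizer, its running time is polynomial in $S,A,H,K$.
\end{theorem}

The following lower bounds are proved in Appendix \ref{app:lower}. They hold in both the stationary and the non-stationary case.

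\begin{theorem}\label{thm:lower}
Let $S\ge16$, $H\ge2$ and $\alpha\le1/120$. Suppose an agent uses at most $K$ episodes and succeeds on every MDP with probability at least $0.9$.
\begin{enumerate}
\item If it is $\epsilon$-JDP and outputs an $\alpha$-simulator, then $K=\Omega(m/\alpha^2+m/(\alpha\epsilon))$.
\item If it is $\epsilon$-JDP and outputs an $\alpha$-planner, and if $A\ge2$ and $\lfloor H/3\rfloor\ge\log_2S$, then $K=\Omega(mH^2/\alpha^2+mH/(\alpha\epsilon))$.
\item If it is $\epsilon$-LDP and outputs an $\alpha$-simulator, then $K=\Omega(m^2/(A\alpha^2\epsilon^2))$.
\end{enumerate}
\end{theorem}

\section{Choice of Privatizers}\label{sec:priv}
Let $T=4\iota$, and let $\clip$ denote projection onto $[-T,T]$. The messages in a batch are $(x^i,z^i)$ for $i\in[n]$. Proofs for this section are in Appendix \ref{app:priv}.

\subsection{Central Privatizers for Joint DP}
Let $L=\lceil\log_2m\rceil+1$, and let $\mathcal W_k$ be the set of vectors in $\{-1,0,1\}^m$ with at most $k$ nonzero entries. The \emph{Central Privatizer} works as follows.
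\begin{enumerate}
\item[(1)] Obtain $\tX$ by adding independent $\mathrm{Lap}(8/\epsilon)$ noise to the coordinates of $X$.
\item[(2)] Start with $y=0$. For $k=2^{L-1},\dots,2,1$, consider all integer vectors $y'\in[-nH,nH]^m$ that differ from $y$ in at most $2k$ coordinates. Replace $y$ by one of them, drawn with probability proportional to $\exp(-\epsilon\,\ell_k(y')/(8LT))$, where
\[
\ell_k(y')=\max_{w\in\mathcal W_k}\Big\{\ip w{y'}-\sum_{i=1}^n\clip\ip w{z^i}\Big\}.
\]
\item[(3)] Return $\tX$ and $\tZ=y$.
\end{enumerate}
The \emph{Gaussian Privatizer} projects each $z^i$ onto the Euclidean ball of radius $T$. It then adds independent Gaussian noise of standard deviation $10\iota\sqrt{2\log(1.25/\delta)}/\epsilon$ to each coordinate of the two sums.

\begin{lemma}\label{lem:central}
Both Privatizers satisfy Assumption \ref{ass} with $E_0=\iota^5/\epsilon$ and $E_1=0$. DP-Sim is $\epsilon$-JDP with the Central Privatizer and $(\epsilon,\delta)$-JDP with the Gaussian Privatizer.
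\end{lemma}

Lemma \ref{lem:central} and Theorems \ref{thm:main} and \ref{thm:lower} give our main conclusion.

\begin{theorem}[Sample complexity under JDP]
With the Central Privatizer, DP-Sim is $\epsilon$-JDP and, with probability at least $1-\beta$, releases an $\alpha$-simulator after
\[
\tO\Big(\frac m{\alpha^2}+\frac m{\alpha\epsilon}\Big)
\]
episodes. Run with accuracy $\alpha/(2H)$, it yields an $\alpha$-planner after $\tO(mH^2/\alpha^2+mH/(\alpha\epsilon))$ episodes. Both bounds are optimal up to logarithmic factors in the range of Theorem \ref{thm:lower}. With the Gaussian Privatizer, the same upper bounds hold under $(\epsilon,\delta)$-JDP in polynomial time.
\end{theorem}

\subsection{Local Privatizer for Local DP}
User $i$ draws $w^i$ uniformly from $\{-1,1\}^{2m}$ and reports it together with
\[
y_i=\clip\ip{w^i}{(x^i,z^i)}+\mathrm{Lap}(2T/\epsilon).
\]
The agent sets $(\tX,\tZ)=\sum_iy_iw^i$.

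\begin{lemma}\label{lem:local}
The Local Privatizer is $\epsilon$-LDP and satisfies Assumption \ref{ass} with $E_0=0$ and $E_1=\iota^3/\epsilon$.
\end{lemma}

Substituting into Theorem \ref{thm:main} gives the following.

\begin{theorem}[Sample complexity under LDP]
With the Local Privatizer, DP-Sim runs in polynomial time and, with probability at least $1-\beta$, releases an $\alpha$-simulator after $\tO(mm_0/(\alpha\epsilon)^2)$ episodes. For non-stationary MDPs $m_0=m/A$, so this matches Theorem \ref{thm:lower}.
\end{theorem}

\subsection{More discussions}
Any later use of the simulator is post-processing. One release therefore supports constrained planning, non-Markovian rewards and estimation of return distributions at no further privacy cost.

Lower bounds under JDP require care, since the agent may keep secret which action it gave a user; see \cite{price} on the published bounds for a fixed reward. Parts 1 and 2 of Theorem \ref{thm:lower} allow such secret randomization. Their proof uses only the privacy of the final output.

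\section{Proof Sketch}\label{sec:sketch}
The proof is an induction over epochs, with the hypothesis that $P$ is plausible.

\textbf{Properties of the private estimates.} Under this hypothesis, $b(c)$ bounds the conditional variance of each increment of $\ip wz$, which gives \eqref{eq:tail}. Moreover, all plausible kernels assign the same value to $W_u^\pi$, up to a constant factor and a negligible additive term. A policy chosen on $\tP$ thus collects $\Omega(\gamma/u)$ credit per real episode.

\textbf{Number of episodes.} Halving one radius takes $G_u$ credit, which costs $\tO(G_uu/\gamma)$ episodes. For a central Privatizer this is $\tO(1/\gamma^2+E_0/\gamma)$ at every scale. Each of the $m$ radii is halved at most $\iota$ times.

\textbf{Accuracy.} Let $U=(\sum_h\omega_{j_h}^2)^{1/2}$ be the uncertainty accumulated along a trajectory. A martingale inequality bounds the total variation error by $O(\E\min\{1,U\})$. The stopping test gives $\P(U\ge u)=O(\gamma/u)$ for every policy and scale. Summing over scales gives an error of $O(\iota\gamma)\le\alpha$.

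\section{Conclusion}
We determined the sample complexity of private simulator release and reward-free exploration under pure JDP, and of non-stationary simulator release under LDP, up to logarithmic factors. We did not try to optimize these factors, and they are large. Three questions are left open. We do not know whether the pure JDP rate can be attained in polynomial time. We proved no lower bound on the privacy term for $\delta>0$. For stationary MDPs under LDP, our bounds differ by a factor $\min\{A,H\}$.

\begin{thebibliography}{99}\small
\bibitem{bksw} M. Bun, G. Kamath, T. Steinke, Z. S. Wu. Private hypothesis selection. NeurIPS, 2019.
\bibitem{cz} S. R. Chowdhury, X. Zhou. Differentially private regret minimization in episodic Markov decision processes. AAAI, 2022.
\bibitem{davis} B. Davis. On the integrability of the martingale square function. Israel J. Math., 1970.
\bibitem{dom} O. D. Domingues, P. M\'enard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT, 2021.
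\bibitem{djw} J. Duchi, M. Jordan, M. Wainwright. Local privacy and statistical minimax rates. FOCS, 2013.
\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{dr} C. Dwork, A. Roth. The algorithmic foundations of differential privacy. 2014.
\bibitem{garcelon} E. Garcelon, V. Perchet, C. Pike-Burke, M. Pirotta. Local differential privacy for regret minimization in reinforcement learning. NeurIPS, 2021.
\bibitem{gkm} B. Ghazi, R. Kumar, P. Manurangsi. On avoiding the union bound when answering multiple differentially private queries. COLT, 2021.
\bibitem{ggu} D. Gupta, C. Guzm\'an, E. Ullah. Differentially private learning of Markov chains: near-optimal sample complexity for item and user level privacy. arXiv:2610.19335.
\bibitem{ht} M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.
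\bibitem{hz} Y. He, X. Zhou. Towards differentially private reinforcement learning with general function approximation. arXiv:2605.07049.
\bibitem{hkm} S. Hopkins, G. Kamath, M. Majid. Efficient mean estimation with pure differential privacy via a sum-of-squares exponential mechanism. STOC, 2022.
\bibitem{hsu} J. Hsu, Z. Huang, A. Roth, T. Roughgarden, Z. S. Wu. Private matchings and allocations. STOC, 2014.
\bibitem{jin} C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. ICML, 2020.
\bibitem{klsu} G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. COLT, 2019.
\bibitem{person} G. Kamath, M. Majid, A. Moitra, A. Mouzakis, J. Ullman. Efficient and optimal learning of discrete distributions with person-level privacy. arXiv:2610.31612.
\bibitem{kpru} M. Kearns, M. Pai, A. Roth, J. Ullman. Mechanism design in large games: incentives and privacy. ITCS, 2014.
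\bibitem{ks} M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. Machine Learning, 2002.
\bibitem{levy} D. Levy, Z. Sun, K. Amin, S. Kale, A. Kulesza, M. Mohri, A. T. Suresh. Learning with user-level privacy. NeurIPS, 2021.
\bibitem{mt} F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
\bibitem{menard} P. M\'enard, O. D. Domingues, A. Jonsson, E. Kaufmann, E. Leurent, M. Valko. Fast active learning for pure exploration in reinforcement learning. ICML, 2021.
\bibitem{qw} D. Qiao, Y.-X. Wang. Near-optimal differentially private reinforcement learning. AISTATS, 2023. arXiv:2212.04680.
\bibitem{qwoff} D. Qiao, Y.-X. Wang. Offline reinforcement learning with differential privacy. NeurIPS, 2023.
\bibitem{richard} H. Richard. Improved regret bounds in tabular RL under local differential privacy. arXiv:2611.03026.
\bibitem{su} T. Steinke, J. Ullman. Between pure and approximate differential privacy. J. Privacy and Confidentiality, 2016.
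\bibitem{vietri} G. Vietri, B. Balle, A. Krishnamurthy, Z. S. Wu. Private reinforcement learning with PAC and regret guarantees. ICML, 2020.
\bibitem{zdj} Z. Zhang, S. S. Du, X. Ji. Near optimal reward-free reinforcement learning. ICML, 2021.
\bibitem{price} The price of joint differential privacy in bandits. arXiv:2612.44592.
\end{thebibliography}

\appendix
\section{Extended related works}\label{app:rel}
\textbf{Exploration.} Planning to reach the uncertain part of a model goes back to Kearns and Singh \cite{ks}. Our hard instances adapt those of \cite{jin,dom}, and we claim no novelty for the non-private terms of Theorem \ref{thm:lower}. Private regret minimization with general function approximation is studied in \cite{hz}.

\textbf{Private estimation.} Concentration within one user's i.i.d.\ data is used to lower sensitivity in \cite{levy,person}. Our Central Privatizer combines two known ideas: an exponential mechanism \cite{mt} scored by one-dimensional projections, as in \cite{hkm}, and correction of the few inaccurate coordinates, as in \cite{su,gkm}. The private lower bounds use packing \cite{ht} and the local Assouad method \cite{djw}.

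\section{Properties of private estimations}\label{app:prop}
Fix the centers, the radii, a scale $u$ and a policy $\pi$. By the definitions, all plausible kernels $Q,Q'$ satisfy
\begin{equation}\label{eq:box}
(1-2\omega_j)\sqrt{\bP_j}\le\sqrt{Q_j}\le\sqrt{\bP_j},\qquad
|Q_j-Q_j'|\le4\rho_j\sqrt{\bP_j}=4\omega_j\bP_j,\qquad
\sum_{j\in c}Q_j\kappa_j\le b(c).
\end{equation}
Put $F=\min\{1,\sum_{h\le H}b(c_h)\}$. On every trajectory,
\begin{equation}\label{eq:F}
\frac F2\le1-\prod_{h\le H}(1-b(c_h))\le F,\qquad F\le\sum_{h\le\tau}b(c_h)\le2F.
\end{equation}
We write $\E_h$ for expectation given the history through $(s_h,a_h)$. This history determines the events $\{h\le\tau\}$ and $\{h<\tau\}$. We repeatedly use $e^t\le1+t+t^2$ for $|t|\le1$.

\begin{lemma}[Tails of a message]\label{lem:tail}
If $P$ is plausible, then the message of a trajectory drawn from $P^\pi$ satisfies \eqref{eq:tail}.
\end{lemma}
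\begin{proof}
Write $\ip wz=\sum_{h\le\tau}(\zeta_h+\mu_h)$, where
\[
\zeta_h=w_{j_h}\sqrt{\kappa_{j_h}}-\sum_{j\in c_h}P_jw_j\sqrt{\kappa_j},\qquad
\mu_h=\sum_{j\in c_h}(P_j-\tP_j)w_j\sqrt{\kappa_j}.
\]
Since $P$ and $\tP$ are valid kernels, $|\mu_h|\le2$. Since $\omega_j\le\sqrt{\kappa_j}$, \eqref{eq:box} also gives $|\mu_h|\le4\sum_{j\in c_h}\bP_j\kappa_j$. Hence $|\mu_h|\le4b(c_h)$ and $\sum_{h\le\tau}|\mu_h|\le8$.

Next, $\E_h\zeta_h=0$, $|\zeta_h|\le2$ and $\E_h\zeta_h^2\le b(c_h)$. So $\E_he^{\pm\zeta_h/2}\le e^{b(c_h)/4}$. The bonuses up to $\tau$ sum to at most $2$, so optional stopping gives $\E\exp(\pm\sum_{h\le\tau}\zeta_h/2)\le e^{1/2}$. The left side of \eqref{eq:tail} is therefore at most $2e^{9/2}\le200$.
\end{proof}

\begin{lemma}[Change of kernel]\label{lem:change}
If $Q$ and $Q'$ are plausible, then $W_u^\pi(Q)\le60\,W_u^\pi(Q')+4e^{-\iota}$.
\end{lemma}
\begin{proof}
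Call a cell \emph{wide} if $\kappa_j=1$ and \emph{narrow} otherwise. Let $\tau'$ be the first step that uses a wide cell, or $\infty$ if there is none. Let $Y=\sum_{h\le\tau\wedge\tau'}b(c_h)$.

By \eqref{eq:box}, step $h$ uses a wide cell with conditional probability at most $b(c_h)$. Thus $Q^\pi(\tau'\le\tau)\le\E_QY$. Since $F\le Y+\mathbf 1\{\tau'\le\tau\}$ and $Y\le2F$, \eqref{eq:F} gives
\begin{equation}\label{eq:Y}
W_u^\pi(Q)\le2\,\E_QY,\qquad \E_{Q'}Y\le4\,W_u^\pi(Q').
\end{equation}

Let $D_h=\log(Q_{j_h}/Q'_{j_h})$ if $h<\tau$ and $j_h$ is narrow, and $D_h=0$ otherwise. A narrow cell has $\omega_j=u\sqrt{\kappa_j}<u_0$. By \eqref{eq:box}, it satisfies $Q_j'\ge\bP_j/2$ and $|\log(Q_j/Q_j')|\le5\omega_j$.

On $\{h<\tau\}$ we have $b(c_h)<1$, so $b(c_h)=\sum_{j\in c_h}\bP_j\kappa_j$. On this event, under $Q^\pi$, we get $|D_h|\le5u$ and $\E_hD_h^2\le25u^2b(c_h)$. Using $\log t\le t-1$ and summing over cells of $c_h$,
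\[
\E_hD_h\le\sum_{j\text{ narrow}}\Big[(Q_j-Q_j')+\frac{(Q_j-Q_j')^2}{Q_j'}\Big]
\le\sum_{j\text{ wide}}Q_j'+32u^2\sum_{j\text{ narrow}}\bP_j\kappa_j\le b(c_h).
\]
The second inequality uses that both rows sum to one.

With $\lambda=1/(5u)\ge2\iota$, it follows that $\E_he^{\lambda D_h}\le\exp((\lambda+1)b(c_h)\mathbf 1\{h<\tau\})$. Also $\sum_{h<\tau}b(c_h)<1$. By the maximal inequality for nonnegative supermartingales, the $Q^\pi$-probability that some partial sum of the $D_h$ exceeds $2$ is at most $e^{\lambda+1-2\lambda}\le e^{-\iota}$.

Outside this event, whenever $h\le\tau\wedge\tau'$, the history through $(s_h,a_h)$ is at least $e^{-2}$ times as likely under $Q'$ as under $Q$. Sum $b(c_h)$ over such histories and over $h$. Since $Y\le2$, this gives $\E_{Q'}Y\ge e^{-2}(\E_QY-2e^{-\iota})$. Combine this with \eqref{eq:Y} and $8e^2\le60$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
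\subsection{Some preparations}
Consider a batch of size $n\le K$ that starts while $P$ is plausible. Given the past, its messages are i.i.d. Let $f_j=\E x_j$. Let $N_c$ and $N_j$ be the sums of $n_c$ and $n_j$ over the batch, and let $\hP_j=N_j/N_c$. Call the batch \emph{good} if all of the following hold.
\begin{enumerate}
\item[(G1)] $\|\tX-X\|_\infty\le E(n)$ and $\|\tZ-Z\|_\infty\le E(n)$.
\item[(G2)] $|\hP_j-P_j|\le\sqrt{2P_j\iota/N_c}+\iota/N_c$ whenever $j\in c$ and $N_c\ge1$.
\item[(G3)] $X_j\ge2G_u(n)$ whenever $nf_j\ge4G_u(n)$.
\end{enumerate}
By Lemma \ref{lem:tail} and Assumption \ref{ass}, (G1) fails with probability at most $e^{-\iota/2}$.

Whether a step is recorded is decided before its transition is seen. The recorded transitions from row $c$ can therefore be realized as an initial segment of an i.i.d.\ sequence from $P(\cdot|c)$. Bernstein's inequality and a union bound over $j$ and $N_c\le nH$ show that (G2) fails with probability at most $2mnHe^{-\iota}$.

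Since $x_j\in[0,2]$ and $G_u(n)\ge\iota^2$, the Chernoff bound shows that (G3) fails with probability at most $me^{-\iota}$.

There are at most $K\le e^{\iota/10}$ batches. So with probability at least $1-\beta$, every batch that starts while $P$ is plausible is good. We work on this event from now on.

\subsection{Our induction}
\begin{lemma}\label{lem:ind}
$P$ is plausible in every epoch. Every set $J$ has at most $m_0$ elements, and each radius is halved at most $\iota$ times.
\end{lemma}
\begin{proof}
Initially every kernel is plausible. Suppose $P$ is plausible in some epoch, and let $j\in J$ lie in row $c$. Write $G=G_u(n)$ and $E=E(n)$, so that $E/G\le u/\iota$.

By (G1), $g_jN_c=X_j\ge G/2$. Hence $\pi$ uses row $c$, which proves $|J|\le m_0$. By \eqref{eq:bonus}, $g_j\le\bP_j\kappa_j\le\rho_j^2/u^2$, and so
\[
KH\ge N_c\ge\frac{\iota^2}{2\rho_j^2}.
\]
Thus $\rho_j$ can be halved only while $\rho_j\ge(KH)^{-1/2}$, which happens at most $\iota$ times.

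Put $\eta=\rho_j\sqrt{\bP_j}$, and note that $\eta\ge\rho_j^2$. The lower bound on $N_c$ and (G2) give $|\hP_j-P_j|\le4\eta/\sqrt\iota$. With \eqref{eq:box}, this gives $|\hP_j-\tP_j|\le5\eta$.

By \eqref{eq:msg}, $\hP_j=\tP_j+g_jZ_j/(\sqrt{\kappa_j}X_j)$. Therefore
\[
\Big(\tP_j+\frac{g_j\tZ_j}{\sqrt{\kappa_j}\tX_j}\Big)-\hP_j
=\frac{g_j}{\sqrt{\kappa_j}}\cdot\frac{\tZ_j-Z_j}{\tX_j}+(\hP_j-\tP_j)\,\frac{X_j-\tX_j}{\tX_j}.
\]
Here $g_j/\sqrt{\kappa_j}\le\bP_j\sqrt{\kappa_j}\le\eta/u$ and $E/\tX_j\le u/\iota$. So the right side is at most $6\eta/\iota$ in absolute value. Altogether, the estimate in line \ref{line:update} satisfies $|p_j-P_j|\le\eta/16$.

If $\omega_j\le1/4$, then $\sqrt{P_j}\ge\sqrt{\bP_j}/2$, and $|\sqrt{p_j}-\sqrt{P_j}|\le|p_j-P_j|/\sqrt{P_j}\le\rho_j/8$. Otherwise $\eta<4\rho_j^2$, and $|\sqrt{p_j}-\sqrt{P_j}|\le|p_j-P_j|^{1/2}\le\rho_j/2$. In both cases $P$ remains plausible after the update.
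\end{proof}

\subsection{Upper bound on the number of episodes}
We first record an implication. For $k\le m_0$,
\begin{equation}\label{eq:cost}
n\le\iota^2k\,G_u(n)\,u/\gamma\quad\Longrightarrow\quad n\le k\Lambda .
\end{equation}
Indeed, as $u\ge\gamma$, the premise gives $n\le a+a'\sqrt n$ with $a=k(\iota^4/\gamma^2+\iota^3E_0/\gamma)$ and $a'=k\iota^3E_1/\gamma$. This implies $n\le2a+a'^2\le k\Lambda$.

Consider an epoch with scale $u$ and policy $\pi$, so that $W_u^\pi(\tP)>\gamma/u$. By \eqref{eq:F} and Lemma \ref{lem:change},
\[
\sum_jf_j\ge W_u^\pi(P)\ge\frac{\gamma}{100u}.
\]
Sort the means as $f_{(1)}\ge f_{(2)}\ge\cdots$. Since $\sum_{k\le m}1/k\le\iota$, some $k$ has $kf_{(k)}\ge\gamma/(100u\iota)$. As $f_{(k)}>0$, we have $k\le m_0$.

Let $n^\circ$ be the least power of two with $n^\circ f_{(k)}\ge4G_u(n^\circ)$. It exceeds $1$ because $f_{(k)}\le2$. By minimality and the monotonicity of $G_u$,
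\[
n^\circ<\frac{8G_u(n^\circ)}{f_{(k)}}\le\iota^2k\,G_u(n^\circ)\,u/\gamma .
\]
If the inner loop reaches $n^\circ$, then (G3) and (G1) place the $k$ cells with the largest means in $J$. The test in line \ref{line:accept} then succeeds. So the loop never passes $n^\circ$, and $n^\circ\le m\Lambda$ by \eqref{eq:cost}.

By \eqref{eq:cost} again, a completed epoch uses at most $2\Lambda|J|$ episodes, where $J$ is its final set. By Lemma \ref{lem:ind}, these sets have total size at most $\iota m$. At any time, the episodes already used plus the next batch therefore number at most $2\Lambda\iota m+2\Lambda m\le K$.

Hence the algorithm never aborts. Each completed epoch halves at least one radius, so the algorithm eventually returns in line \ref{line:stop}. The claim about running time is immediate from its description.

\subsection{Proof of accuracy}
Use the final centers and radii, and fix any policy $\pi$. The kernel $M=(P+\tP)/2$ is plausible. All probabilities and expectations in this subsection are under $M^\pi$. Let $U=(\sum_h\omega_{j_h}^2)^{1/2}$.

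\begin{lemma}\label{lem:tv}
$\TV(P^\pi,\tP^\pi)=O(\E\min\{1,U\})$.
\end{lemma}
\begin{proof}
Let $D_h=(P_{j_h}-\tP_{j_h})/(P_{j_h}+\tP_{j_h})$. Then $\E_hD_h=0$ and $|D_h|\le1$. We also have $|D_h|\le4\omega_{j_h}$. This is trivial for $\omega_j\ge1/4$. For smaller $\omega_j$, \eqref{eq:box} gives
\[
\frac{|P_j-\tP_j|}{P_j+\tP_j}\le\frac{2\,|P_j^{1/2}-\tP_j^{1/2}|}{P_j^{1/2}+\tP_j^{1/2}}\le\frac{4\rho_j}{\bP_j^{1/2}}=4\omega_j .
\]
So $R=(\sum_hD_h^2)^{1/2}$ is at most $4U$.

The densities of $P^\pi$ and $\tP^\pi$ with respect to $M^\pi$ are $\prod_h(1+D_h)$ and $\prod_h(1-D_h)$. If $R\le1/2$, then $\log(1\pm D_h)\ge\pm D_h-D_h^2$ for all $h$. If $R>1/2$, then $4R^2>1$. In either case,
\[
\Big(1-\prod_h(1\pm D_h)\Big)_+\le\min\Big\{1,\Big|\sum_hD_h\Big|\Big\}+\min\{1,4R^2\}.
\]
The expectations of the left side, for the two signs, are $\TV(P^\pi,M^\pi)$ and $\TV(\tP^\pi,M^\pi)$. The last term is at most $2\min\{1,R\}$.

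For the first term on the right we use Davis's inequality \cite{davis}: every martingale difference sequence satisfies $\E|\sum_hD_h|\le C\,\E(\sum_hD_h^2)^{1/2}$ with an absolute constant $C$. Apply it to the sequence stopped when $\sum_{t\le h}D_t^2$ first reaches $1$. This gives
\[
\E\min\Big\{1,\Big|\sum_hD_h\Big|\Big\}\le\P(R\ge1)+C\,\E\min\{\sqrt2,R\}=O(\E\min\{1,R\}).
\]
The triangle inequality completes the proof.
\end{proof}

Now fix $u\in\mathcal U$. If $U\ge u$, then $\sum_{h\le H}\kappa_{j_h}\ge1$. If $F<1$, then $\tau=H$. By Markov's inequality, \eqref{eq:box} and \eqref{eq:F},
\[
\P(U\ge u)\le\P(F=1)+\E\sum_{h\le\tau}\kappa_{j_h}\le3\,\E F\le6\,W_u^\pi(M)=O(\gamma/u).
\]
The last step uses Lemma \ref{lem:change} and the test in line \ref{line:stop}. There are at most $\iota$ scales, and the smallest is below $2\gamma$. Therefore
\[
\E\min\{1,U\}\le2\gamma+\sum_{u\in\mathcal U}2u\,\P(U\ge u)+\P(U\ge u_0)=O(\iota\gamma).
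\]
By Lemma \ref{lem:tv}, $\TV(P^\pi,\tP^\pi)=O(\alpha/\iota)\le\alpha$. This proves Theorem \ref{thm:main}. \qed

\section{Missing proofs in Section \ref{sec:priv}}\label{app:priv}
We use basic composition and the following standard facts \cite{dr,mt}.
\begin{itemize}
\item Noise $\mathrm{Lap}(\Delta/\epsilon)$ gives $\epsilon$-DP for $\ell_1$ sensitivity $\Delta$.
\item Gaussian noise of standard deviation greater than $\Delta\sqrt{2\log(1.25/\delta)}/\epsilon$ gives $(\epsilon,\delta)$-DP for $\ell_2$ sensitivity $\Delta$.
\item If a loss $\ell$ on a finite set $\mathcal Y$ has sensitivity $\Delta$, then sampling in proportion to $e^{-\epsilon'\ell/(2\Delta)}$ is $\epsilon'$-DP. With probability at least $1-e^{-t}$, the sample has loss at most $\min\ell+2\Delta(\log|\mathcal Y|+t)/\epsilon'$.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:central}]
\emph{Privacy.} Replacing a message changes $X$ by at most $4$ in $\ell_1$ norm and each $\ell_k$ by at most $2T$. So step (1) of the Central Privatizer is $\epsilon/2$-DP, and each of its $L$ later rounds is $\epsilon/(2L)$-DP. In the Gaussian Privatizer, the $\ell_2$ sensitivity is at most $2(T+2)<10\iota$.

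Consider the sequence of all Privatizer outputs. Given the earlier outputs, a batch's users, policy and weights are fixed. Replacing one user therefore changes only one message in one batch, so the whole sequence is DP with the same parameters. This sequence determines the policies and the released kernel. Each other user's actions depend only on it and on that user's own responses. JDP follows, as in the billboard lemma of \cite{hsu}.

\emph{Accuracy of the Central Privatizer.} The error of $\tX$ is at most $8\iota/\epsilon$, except with probability $me^{-\iota}$. For $\tZ$, fix $k$ and $w\in\mathcal W_k$. By \eqref{eq:tail},
\[
\E\exp\big(\tfrac12(|\ip w{z^i}|-T)_+\big)\le1+200e^{-T/2}\le1+1/n .
\]
By independence and Markov's inequality, $\sum_i(|\ip w{z^i}|-T)_+\le6k\iota$ except with probability $e^{-2k\iota}$. There are at most $(2m+1)^k\le e^{k\iota}$ choices of $w$. So, except with probability $Le^{-\iota}$, every round $k$ and every $y'$ satisfy
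\begin{equation}\label{eq:top}
|\ell_k(y')-\mathrm{Top}_k(y'-Z)|\le6k\iota ,
\end{equation}
where $\mathrm{Top}_k$ is the sum of the $k$ largest absolute values of the coordinates.

Suppose that before round $k$, at most $2k$ coordinates of $y$ have error greater than some $B\ge1$. This holds for the first round with $B=1$, since there $2k\ge m$. Replacing these coordinates by the rounded entries of $Z$ gives a candidate $y'$ with $\mathrm{Top}_k(y'-Z)\le kB$.

The round has at most $(m(2nH+1))^{2k}\le e^{k\iota}$ candidates. By \eqref{eq:top} and the guarantee of the exponential mechanism, except with probability $e^{-\iota}$, the new vector satisfies
\[
\mathrm{Top}_k(y-Z)\le k(B+B'),\qquad B'=12\iota+16LT\iota/\epsilon=O(\iota^3/\epsilon).
\]
Thus fewer than $k$ coordinates have error greater than $B+B'$, which is the hypothesis for round $k/2$. After the round $k=1$, no coordinate has error greater than $1+LB'\le\iota^5/\epsilon$. The total failure probability is below $e^{-\iota/2}$.

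\emph{Accuracy of the Gaussian Privatizer.} For a uniform sign vector $w$, Khintchine's inequality gives $\|z\|_2\le\sqrt2\,\E_w|\ip wz|$. By Jensen's inequality and \eqref{eq:tail}, $\E\exp(\|z\|_2/(2\sqrt2))\le200$. So projection changes no message, except with probability $ne^{-\iota}$. Every noise coordinate is $O(\iota^2/\epsilon)$, except with probability $4me^{-\iota}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
The vector $w^i$ is independent of the trajectory, and the clipped value lies in an interval of length $2T$. So the report is $\epsilon$-LDP.

By \eqref{eq:tail} and $\|x^i\|_1\le2$, no value is clipped, except with probability $ne^{-\iota}$. It therefore suffices to analyze the estimator without clipping. Since $\E[w^i(w^i)^\top]=I$, each coordinate of its error is a sum of $n$ independent centered variables. By \eqref{eq:tail} and the scale of the Laplace noise, these variables have sub-exponential norm $O(\iota/\epsilon)$. By Bernstein's inequality, all $2m$ errors are $O((\iota/\epsilon)(\sqrt{n\iota}+\iota))\le\iota^3\sqrt n/\epsilon$, except with probability $4me^{-\iota}$.
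\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\subsection{A decoding problem}
Our instances have $2d$ absorbing states $(y,\pm)$ with $y\in[d]$, and a set $\mathcal R$ of \emph{test rows}. An instance is indexed by a sign vector $v\in\{-1,1\}^{\mathcal R\times[d]}$ of length $N=d|\mathcal R|\ge4$. For a parameter $\theta\le1/2$, the test rows are
\[
P_v((y,\pm)\mid c)=\frac{1\pm\theta v_{c,y}}{2d}\qquad(c\in\mathcal R).
\]
All other rows are independent of $v$. An episode uses at most one test row.

\begin{lemma}\label{lem:decode}
Suppose that for every $v$, with probability at least $0.9$, a fixed function of the agent's output is within Hamming distance $N/10$ of $v$. Then:
\begin{enumerate}
\item[(a)] $K=\Omega(N/\theta^2)$.
\item[(b)] If the agent is $\epsilon$-JDP, then $K=\Omega(N/(\theta\epsilon))$.
\item[(c)] If the agent is $\epsilon$-LDP and every policy uses each test row with probability at most $p$, then $K=\Omega(Nd/(p\theta^2\epsilon^2))$.
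\end{enumerate}
\end{lemma}
\begin{proof}
Let $\P_v$ be the law of everything the agent observes, including its own randomness. Let $v^{(i)}$ be $v$ with coordinate $i=(c,y)$ flipped. The expected fraction of wrongly decoded signs is at most $1/5$. So $\TV(\P_v,\P_{v^{(i)}})$ has average at least $3/5$ over uniform $v$ and $i$. By Pinsker's and Jensen's inequalities,
\begin{equation}\label{eq:assouad}
\E_v\sum_i\mathrm{KL}(\P_v\|\P_{v^{(i)}})\ge0.72\,N .
\end{equation}
Condition on the past before an episode. Let $p_i$ be the probability that the episode uses row $c$ and enters $(y,+)$ or $(y,-)$. It does not depend on $v$, and $\sum_ip_i\le1$.

(a) In the chain rule for the $i$-th divergence, this episode contributes at most $p_i\theta\log\frac{1+\theta}{1-\theta}\le3p_i\theta^2$. The left side of \eqref{eq:assouad} is thus at most $3K\theta^2$.

(c) The trajectory laws under $v$ and $v^{(i)}$ are at total variation distance $\theta p_i$. By the LDP condition, the likelihood ratio of the report is therefore within $\theta p_i(e^\epsilon-1)$ of $1$. Bounding KL by $\chi^2$, the episode contributes at most $4\theta^2\epsilon^2p_i^2$. Since $p_i\le p/d$, the left side of \eqref{eq:assouad} is at most $4K\theta^2\epsilon^2p/d$.

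(b) Generate $K$ independent users as follows. For each test row, a user draws a uniform $y$ and a fair sign. Its responses at other rows follow their known laws. Let $\P_0$ be the law of the output on these users.

Now mark each user independently with probability $\theta$. In a marked user, replace the sign at every test row $c$ by $v_{c,y}$. Since an episode uses at most one test row, the modified users behave exactly as the MDP $P_v$.

With probability at least $1/2$, at most $2\theta K$ users are marked. Let $F_v$ be the event that the output decodes to within $N/10$ of $v$. Under JDP the output is $\epsilon$-DP, so group privacy gives
\[
0.9-0.5\le e^{2\epsilon\theta K}\,\P_0(F_v).
\]
Averaging over uniform $v$, Hoeffding's inequality gives $\E_v\P_0(F_v)\le e^{-0.32N}$. Hence $2\epsilon\theta K\ge0.32N-\log2.5\ge0.09N$.
\end{proof}

\subsection{Lower bounds for simulators}
Let $d=\lfloor(S-1)/3\rfloor$. Besides the absorbing states, there are $d$ context states and an initial waiting state. Let $H_0=H-1$ in the non-stationary case and $H_0=1$ in the stationary case.

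At step $h\le H_0$, whatever the action, the waiting state moves to a uniform context state with probability $1/(H_0-h+1)$. So the exit time and the context are uniform on $[H_0]\times[d]$. Each choice of exit time, context and action is a test row. Thus $N=H_0d^2A=\Theta(m)$, and each test row is used with probability at most $p=1/(H_0d)$. Take $\theta=20\alpha$.

Fix an action $a$ and consider the policy that always plays it. For a test row $c$ with this action and $y\in[d]$, consider the two events that the episode uses $c$ and then enters $(y,+)$ or $(y,-)$. Their probabilities differ by $\theta v_{c,y}/(H_0d^2)$. Decode $v_{c,y}$ as the sign of the same difference under the released kernel.

All these events are disjoint. Each wrong sign adds at least $\theta/(H_0d^2)$ to the $\ell_1$ distance between the trajectory laws, and this distance is at most $2\alpha$ for an $\alpha$-simulator. So for each action, at most a fraction $2\alpha/\theta=1/10$ of the signs are wrong. Parts (a) and (b) of Lemma \ref{lem:decode} give part 1 of the theorem. Since $d/p=N/A$, part (c) gives part 3.

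\subsection{Lower bound for planners}
Let $d$ be the power of two with $4d\le S<8d$, and let $H_0=\lfloor H/3\rfloor$. Besides the absorbing states, there are a waiting state and a binary tree with $d$ leaves. At an internal node, action $1$ moves left and every other action moves right.

In the stationary case the episode starts at the root. In the non-stationary case it starts at the waiting state. There, action $1$ stays and every other action moves to the root, except that at step $H_0$ all actions move to the root.

At a leaf, action $1$ is a \emph{reference row} that leads to a uniform absorbing state. Every other reachable row at a leaf is a test row. Thus $N=d^2(A-1)$ in the stationary case and $N=H_0d^2(A-1)$ otherwise, so $N=\Theta(m)$. Every episode is absorbed by step $2H_0$. Take $\theta=60\alpha/H_0$, so that $H_0\theta\le1/2$.

For a test row $c$ and $w\in\{-1,0,1\}^d$, define a reward as follows. Pay $1$ for using $c$ or the reference row at the same leaf and step. In each of the last $H_0$ steps, pay $(1\pm w_y)/2$ at state $(y,\pm)$. Pay nothing otherwise. The expected return is
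\[
1+\frac{H_0}2+\frac{H_0\theta\ip{v_c}w}{2d}\ \text{ through }c,\qquad 1+\frac{H_0}2\ \text{ through its reference row},
\]
and at most $H_0/2+1/4$ through any other row at a leaf.

Suppose $|\ip{v_c}w|\ge d/10$. Then the better of the first two rows beats every alternative by at least $3\alpha$. An $\alpha$-optimal policy must use it with probability at least $2/3$. This probability can be computed from the policy without knowing $v$. So an $\alpha$-planner gives an answer for each $(c,w)$ that equals the sign of $\ip{v_c}w$ whenever $|\ip{v_c}w|\ge d/10$.

Decode $v_c$ as any sign vector $v_c'$ for which the answers have this property. If $v_c'$ differed from $v_c$ in at least $d/10$ places, then $w=(v_c-v_c')/2$ would satisfy $\ip{v_c}w=-\ip{v_c'}w\ge d/10$. The answer for $(c,w)$ would then have both signs, which is impossible. So at most $N/10$ signs are wrong, and parts (a) and (b) of Lemma \ref{lem:decode} give part 2 of the theorem. \qed

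\end{document}
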